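# Competitive Equilibria with Creditors and Debtors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A competitive division of a mixed manna of goods and bads gives all agents budgets of one sign. The sign is positive when the goods outweigh the bads (a positive instance) and negative when the bads prevail (a negative instance). We ask what happens when some agents are creditors, with a positive budget to spend, and others are debtors, with a debt to work off. We assume linear utilities, nonzero budgets, no neutral items, and that every creditor likes some item.

The two instance types trade places. A negative instance has a competitive equilibrium (CE) for *every* budget vector with at least one debtor. We compute a CE up to an additive budget error of ε times the largest budget magnitude, in time polynomial in the input size and 1/ε. With a single debtor we compute an exact CE in polynomial time. In a positive instance, deciding whether a CE exists is NP-complete, even with one debtor and one bad. If a CE exists there, then one CE is best for all debtors and worst for all creditors. For positive instances we also find an approximate CE, or show that no exact one exists, in time polynomial in the input size and 1/ε.

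## KEYWORDS

Fair division; Competitive equilibrium; Mixed manna; Signed budgets

## 1 INTRODUCTION

Many division problems involve both assets and liabilities. Competitive equilibrium (CE) solves them by giving each agent a virtual budget and finding prices at which optimal purchases clear the market. Goods receive positive prices. Bads receive negative prices, so an agent is paid for accepting them.

Bogomolnaia et al. [2] showed that every such instance is positive, null, or negative, and that a CE exists when all budgets have the matching sign. Garg and McGlaughlin [10] studied computation under linear utilities. Positive and null instances take polynomial time, and so do negative instances with constantly many agents or items. In general, negative instances are CLS-hard [15, 16].

Garg and McGlaughlin motivate unequal budgets by the dissolution of a partnership, and they note that all budgets share one sign. But one partner may have paid capital in while another has overdrawn her account. The first has a claim to spend and the second has a debt to work off. A mixed manna makes this possible, because it contains items on which to spend as well as items from which to earn.

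*For which signed budgets does a CE exist, and can it be found?*

### 1.1 Our Contribution

Call an agent a *creditor* if her budget is positive and a *debtor* if it is negative. Throughout, utilities are linear, budgets are nonzero, no item is neutral, and every creditor likes some item. An ε-CE is an exact CE for budgets that differ from the given ones by at most ε times the largest budget magnitude. The input length is $L$.

| | Positive instance | Negative instance |
|---|---|---|
| No debtor | CE exists [2]; polynomial time [10] | No CE |
| One debtor | **Existence is NP-complete** | **CE exists; exact CE in polynomial time** |
| Any positive number of debtors | **An ε-CE, or a proof that no CE exists, in time poly$(L,1/\varepsilon)$** | **CE exists; ε-CE in time poly$(L,1/\varepsilon)$** |

Our results are in bold. The existence theorem puts no condition on the total budget. Even if the bads overwhelm the goods and the creditors' claims dwarf the debts, one debtor is enough. This extends the theorem of [2] for linear negative instances from one orthant of budgets to all orthants but one. The dependence on $1/\varepsilon$ for negative instances cannot be made polylogarithmic unless CLS has polynomial-time algorithms (Section 2.3).

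For positive instances, we also show that raising budgets never destroys existence, and that there is a debtor-optimal CE whenever there is any CE.

Both approximation algorithms use one price adjustment process. In a negative instance the process may run off in two directions, and we bisect between them. This also proves existence without a fixed point theorem. In a positive instance we start the process above all equilibria. For hardness, we make the debtor's earnings follow the exponentially long cost curve of a flow network.

### 1.2 Related Work

For budgets of one sign, exact algorithms are known for constantly many agents or items [4, 10], and for negative instances with constantly many bads [9]. Boodaghians et al. [3] compute approximate equilibria for chores and mixed manna, and Chaudhury et al. [6] give a faster method for chores. Our approximation guarantee allows budgets of both signs. The recent extension of [2] to production and public goods keeps a common sign [18]. In the exchange model [5], incomes are the values of endowments and cannot be prescribed.

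The closest model is the labor market of Chaudhury et al. [7], where users spend budgets and workers meet earning requirements. There, supply is unconstrained, total spending equals total earning, and equilibria are described by a linear program. Our manna is fixed, the totals are arbitrary, and any agent may hold both goods and bads. We know of no earlier study of this setting.

We borrow several ideas. Our potential is a signed version of the dual Eisenberg–Gale objective (compare [6]). The bisection is the edge tracking method of dynamical systems [17], applied to a mountain pass geometry [1]. The lattice arguments are in the style of [12, 19]. The hardness proof uses Zadeh's network [20], with Partition encoded in two perturbed copies as by Disser and Skutella [8]. A narrow window of prices is also used in [16].

## 2 PRELIMINARIES

A set $N$ of $n$ agents divides a nonempty set $M$ of items, each in unit supply. Agent $i$ has utility $u_i(x_i)=\sum_j u_{ij}x_{ij}$ and budget $e_i$. All data are rational. An *allocation* is a matrix $x\ge0$ with $\sum_i x_{ij}=1$ for all $j$. Agent $i$ *holds* $j$ if $x_{ij}>0$.

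**Definition 2.1.** An allocation $x$ and prices $p\in\mathbb R^M$ form a CE if, for every $i$, we have $p\cdot x_i=e_i$ and $x_i$ maximizes $u_i$ over $\{z\ge0: p\cdot z\le e_i\}$. They form an *ε-CE* if they form a CE for budgets $e'$ with $\|e'-e\|_\infty\le\varepsilon\|e\|_\infty$.

Item $j$ is a *good* if $\max_i u_{ij}>0$ and a *bad* if $\max_i u_{ij}<0$. An agent is *attracted* if some $u_{ij}>0$, and *repulsed* otherwise. Our standing assumptions are:

- Every item is a good or a bad. The remaining (neutral) items are removed in preprocessing, as in [10].
- Every budget is nonzero, and every creditor is attracted.

Scaling all utilities, or all budgets, by a positive constant does not affect equilibrium allocations. Outside Example 1 and Section 4 we therefore assume $\sum_j\max_i|u_{ij}|\le1$ and $\|e\|_\infty=1$. Let $\gamma$ be the smallest nonzero $|u_{ij}|$, and let $\delta=\frac12\min_i|e_i|$. We write $\Lambda$ for a sufficiently large number of the form $2^{\mathrm{poly}(L)}$, and $\|\cdot\|$ for the Euclidean norm.

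### 2.1 Instance Types

Following [2], an instance is *negative* if no allocation gives every agent nonnegative utility. In that case we put
$$-\tau=\max_x\min_i u_i(x_i)<0 .$$
An instance is *positive* if some allocation gives positive utility to all attracted agents and zero utility to all repulsed agents. In that case we fix such a utility profile $\bar u$. Both $\tau$ and $\bar u$ come from linear programs and have polynomial length. The remaining instances are *null*. The type does not depend on the budgets.

### 2.2 Weights

For $\lambda\in\mathbb R^N$ define
$$p_j(\lambda)=\max_i\lambda_iu_{ij},\qquad H(\lambda)=\sum_jp_j(\lambda)=\max_x\sum_i\lambda_iu_i(x_i).$$
We say that $\lambda$ *supports* $x$ if $\lambda_iu_{ij}=p_j(\lambda)$ whenever $i$ holds $j$. Agent $i$ then spends $\lambda_iu_i(x_i)$. The function $H$ is convex, and its subgradients at $\lambda$ are the utility profiles of the allocations that $\lambda$ supports.

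**Lemma 2.2.** *The pair $(x,p)$ is a CE if and only if some $\lambda>0$ supports $x$, with $p=p(\lambda)$ and $\lambda_iu_i(x_i)=e_i$ for all $i$.*

*Proof.* Given such a $\lambda$, every affordable bundle $z$ has $\lambda_iu_i(z)\le p\cdot z\le e_i$, so $x_i$ is optimal. This direction needs no assumption on the budgets.

Conversely, LP duality gives $\alpha_i\ge0$ with $u_{ij}\le\alpha_ip_j$, with equality when $i$ holds $j$. Hence attracted agents have $\alpha_i>0$, and goods have positive prices. A repulsed agent is a debtor, so she holds an item of negative price. That item is a bad, so again $\alpha_i>0$. Take $\lambda_i=1/\alpha_i$. □

**Example 1.** Two agents both value a good at $g>0$ and a bad at $-1$. Their budgets are $b>0$ and $-1$. The debtor must hold some of the bad, so $\lambda_2\le\lambda_1$. If $\lambda_2<\lambda_1$, then $\lambda=(b/g,1)$, which is possible exactly when $b>g$. If both weights equal $t$, the conditions are $(g-1)t=b-1$ and $t\ge1$. So the negative instance ($g<1$) has exactly one equilibrium price vector for every $b$. The positive instance ($g>1$) has none for $b<g$ and two for $b>g$.

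We record four facts. First, the normalization gives
$$|u_i(x_i)|\le1,\qquad |H(\lambda)-H(\mu)|\le\|\lambda-\mu\|_\infty,\qquad H(\mu)\ge-|\mu_i|\quad\text{for all } i. \tag{1}$$
Second, for $\lambda\ge0$ the prices of the bads sum to at least $-\min_k\lambda_k$. Hence
$$\gamma\lambda_i\le H(\lambda)+\min_k\lambda_k\quad\text{for every attracted } i. \tag{2}$$
Third, if $\lambda\ge0$ supports $x$, then
$$\gamma\lambda_i\le\min_k\lambda_k\quad\text{for every } i \text{ who holds a bad.} \tag{3}$$
Fourth, write $\vee$ and $\wedge$ for coordinatewise maximum and minimum. For $\lambda,\mu\ge0$,
$$H(\lambda\vee\mu)+H(\lambda\wedge\mu)\le H(\lambda)+H(\mu). \tag{4}$$
Indeed, for a good, $p_j(\lambda\vee\mu)$ equals the larger of $p_j(\lambda),p_j(\mu)$, and $p_j(\lambda\wedge\mu)$ is at most the smaller. For a bad the roles of $\vee$ and $\wedge$ are exchanged.

### 2.3 Rounding to an Exact Equilibrium

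The next fact is Hoffman's bound [13], combined with the standard size bounds for linear programs [11].

**Fact 2.3.** *There is a polynomial $\pi$ with the following property. If a real vector violates each inequality of a rational linear system of length $\ell$ by at most $\theta\le2^{-\pi(\ell)}$, then the system has a solution within distance $2^{\pi(\ell)}\theta$ of that vector.*

Let $E\subseteq N\times M$ contain a pair for every item. Let $\mathcal S(E)$ be the following linear system in $(\lambda,p,q)$:

- $\lambda\ge0$, and $p_j\ge\lambda_iu_{ij}$ with equality for $(i,j)\in E$;
- $q_{ij}=0$ outside $E$, $q_{ij}\ge0$ for goods, and $q_{ij}\le0$ for bads;
- $\sum_iq_{ij}=p_j$ and $\sum_jq_{ij}=e_i$.

In any solution, each agent has some $q_{ij}\neq0$. Then $\lambda_iu_{ij}=p_j\ne0$, so $\lambda_i>0$. Thus all prices are nonzero, and $x_{ij}=q_{ij}/p_j$ is a CE. Conversely, every CE solves $\mathcal S(E)$ for its own support $E$.

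It follows that existence of a CE is in NP. Also, by Fact 2.3, an ε-CE with exponentially small ε yields an exact CE by linear programming. Chores with negative budgets form negative instances, so computing such an ε-CE is CLS-hard [15, 16].

## 3 ALGORITHM

**Theorem 3.1.** *A negative instance has a CE if and only if there is a debtor. In that case an ε-CE can be computed in time $\mathrm{poly}(L,1/\varepsilon)$. With exactly one debtor, an exact CE can be computed in time $\mathrm{poly}(L)$.*

**Theorem 3.2.** *Consider a positive instance.*

1. *If it has a CE, then some CE is weakly best for every debtor and weakly worst for every creditor among all CE.*
2. *If it has a CE for budgets $e$, then it has one for all budgets $e'\ge e$ that satisfy the standing assumptions.*
3. *In time $\mathrm{poly}(L,1/\varepsilon)$ one can either compute an ε-CE or correctly report that no CE exists.*

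By Lemma 2.2, equilibrium weights are the critical points of
$$\Phi(\lambda)=H(\lambda)-\sum_ie_i\ln\lambda_i .$$
Minimizing $\Phi$ does not find them. It is unbounded below as soon as there is a debtor, and in Example 1 with $g<1$ and $b>g$ its only critical point is a saddle. We first design a descent step, and then choose where to start it.

### 3.1 Adjusting the Weights

Put $c=4n^2$ and $K=32c$. For $\lambda>0$, let $T(\lambda)$ be the unique minimizer over $\mu\in\mathbb R^N$ of
$$\Psi(\mu)=H(\mu)+\sum_i\Big(\frac K2d_i^2-e_id_i\Big),\qquad d_i=\frac{\mu_i}{\lambda_i}-1 .$$
This is a convex quadratic program, so it can be solved exactly in polynomial time [14]. The optimality condition says that $\mu=T(\lambda)$ supports an allocation $x$ with
$$w_i:=\lambda_iu_i(x_i)=e_i-Kd_i\quad\text{for all } i. \tag{5}$$
Given $\mu$, such an $x$ is found by linear programming.

**Lemma 3.3.** *Let $\mu=T(\lambda)$.*

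(a) *$H(\mu)\le\max\{H(\lambda),n+1\}$. If $H(\lambda)\le-n$, then $H(\mu)\le H(\lambda)$.*

(b) *If $H(\lambda)\le c$ and $H(\mu)>-c$, then $\|w\|\le K/2$ and $\|d\|\le1/2$. Moreover,*
$$\Phi(\mu)\le\Phi(\lambda)-(K-1)\|d\|^2,\qquad|\mu_iu_i(x_i)-e_i|\le2K|d_i| .$$

(c) *If $i$ is a debtor and $\lambda_i\le|e_i|$, then $0<\mu_i\le\lambda_i$.*

(d) *For $R\ge1$, the map $T$ is $6R^7$-Lipschitz on $[1/R,R]^N$.*

*Proof.* Let $\bar w=\sum_iw_i$, so that $\bar w\le H(\lambda)$. By (5),
$$H(\mu)=\sum_i(1+d_i)w_i=\bar w+\frac{w\cdot e-\|w\|^2}{K}. \tag{6}$$

(a) Since $\|e\|\le\sqrt n$, the last term of (6) is at most $1$. It is nonpositive if $|\bar w|\ge n$, because then $\|w\|\ge\sqrt n$. Both claims follow.

(b) By (6), $\|w\|^2-\sqrt n\|w\|\le2cK=K^2/16$. Hence $\|w\|\le\sqrt n+K/4\le K/2$ and $\|d\|\le1/4+2\sqrt n/K\le1/2$. We have $H(\mu)-H(\lambda)\le w\cdot d$ and $|\ln(1+d_i)-d_i|\le d_i^2$. Therefore
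$$\Phi(\mu)-\Phi(\lambda)\le(w-e)\cdot d+\|d\|^2=-(K-1)\|d\|^2 .$$
Finally, $\mu_iu_i(x_i)-e_i=d_i\,(e_i-K(1+d_i))$.

(c) Here $|w_i|\le|e_i|$, so $Kd_i=e_i-w_i\in[-2,0]$.

(d) Write (5) as $u_i(x_i)=f_i(\lambda,\mu)$, where $f_i(\lambda,\mu)=(e_i+K)/\lambda_i-K\mu_i/\lambda_i^2$. Let $\mu'=T(\lambda')$. By (5), $|\mu_i'|\le2R^2$. Subgradients of $H$ are monotone, so $(f(\lambda,\mu)-f(\lambda',\mu'))\cdot(\mu-\mu')\ge0$. This gives
$$KR^{-2}\|\mu-\mu'\|\le\|f(\lambda,\mu')-f(\lambda',\mu')\|\le6KR^5\|\lambda-\lambda'\|. \qquad\square$$

> **Algorithm 1: A run of the adjustment process.**
>
> **Data:** starting weights $\lambda$, accuracy $\varepsilon$, precision $\rho$
>
> **Result:** an ε-CE, or HIGH, or LOW
>
> Repeat the following round.
> 1. Compute $\mu=T(\lambda)$, $d$ and $x$.
> 2. If $H(\mu)\le-c$, return HIGH.
> 3. If $\|d\|\le\varepsilon/(2K)$, return $(x,p(\mu))$.
> 4. If $\mu_i\le\delta$ for some debtor $i$, return LOW.
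> 5. Set $\lambda$ to $\mu$, rounded up to multiples of $\rho$.

**Lemma 3.4.** *Let the instance be negative or positive. There is $J=\mathrm{poly}(L)/\varepsilon^2$ such that the following holds for all sufficiently small $\rho=2^{-\mathrm{poly}(L,1/\varepsilon)}$. A run started in $[1/\Lambda,\Lambda]^N$ with $H\le n^2$ stops within $J$ rounds. In every round, $H(\lambda)\le c$ and $\lambda\in[1/R,R]^N$, where $R=2^J\Lambda$. Any pair returned is an ε-CE.*

*Proof.* Take $J=\lceil16K(2c+1+2n\ln\Lambda)/\varepsilon^2\rceil+2$. Choose $\rho$ so that $J\rho\le\delta/2$, $\rho\le1/(2R)$, and $(1+2nR)\rho\le\varepsilon^2/(16K)$. Consider the first $J$ rounds.

By Lemma 3.3(a) and (1), $H(\lambda)\le\max\{n^2,n+1\}+J\rho\le c$. So Lemma 3.3(b) applies whenever line 2 is passed. It shows that a returned pair is an ε-CE, and that each weight changes by a factor of at most $2$ per round. It also shows that a round that does not stop lowers $\Phi$ by at least $\varepsilon^2/(8K)$ before rounding, and hence by at least $\varepsilon^2/(16K)$ after rounding.

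Initially $\Phi\le c+n\ln\Lambda$. Now take any later round that does not stop. By the preceding round, $H(\lambda)\ge-c-1$, and all debtors have weight at least $\delta\ge1/\Lambda$. We claim that all creditors have weight at most $\Lambda$.

- In a positive instance, $\lambda_i\bar u_i\le H(\lambda)\le c$.
- In a negative instance, some agent $k$ has $u_k(x_k)\le-\tau$. So $\lambda_k\le\|w\|/\tau\le K/(2\tau)$, and (2) applies.

Hence $\Phi(\lambda)\ge-c-1-n\ln\Lambda$ in such a round, and the run stops within $J$ rounds. □

### 3.2 Handling Negative Instances

Without a debtor, a CE would give every agent positive utility, which is impossible. So suppose that there is a debtor.

**Lemma 3.5.** *For sufficiently small $\rho=2^{-\mathrm{poly}(L,1/\varepsilon)}$, two runs as in Lemma 3.4 that start within distance $\rho$ of each other cannot return HIGH and LOW respectively.*

*Proof.* Say that a run *sinks* if it computes some $\mu$ with $|\mu_i|\le3\delta/2$ for a debtor $i$. Say that it *soars* if it computes some $\mu$ with $H(\mu)\le-c+1/2$.

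Once a run sinks, Lemma 3.3(c) keeps $|\mu_i|\le3\delta/2+J\rho\le2\delta\le1$. So $H(\mu)\ge-1$ from then on, by (1). Once a run soars, Lemma 3.3(a) keeps $H(\mu)\le-c+1\le-3$. Thus no run does both.

The numbers $J$ and $R$ do not depend on $\rho$. By Lemma 3.3(d), the two vectors $\mu$ computed in any common round are within $\sqrt n\,\rho\,(7R^7)^{J}$ of each other. We make this at most $\delta/2$.

Consider the round in which the first of the two runs stops. If it returns HIGH, the other run soars and cannot return LOW. If it returns LOW, the other run sinks and cannot return HIGH. □

*Proof of Theorem 3.1 (approximation and existence).* By the minimax theorem, some probability vector $\lambda^\circ$ has $H(\lambda^\circ)=-\tau$. We compute it by linear programming. By (1), all its entries are at least $\tau$.

Consider the segment from $\delta\mathbf 1$ to $(c/\tau)\lambda^\circ$. It lies in $[1/\Lambda,\Lambda]^N$, and $H\le1$ on it by convexity. The run from $\delta\mathbf 1$ returns an ε-CE or LOW in its first round, by Lemma 3.3(c) and (1). The run from $(c/\tau)\lambda^\circ$ returns HIGH in its first round, by Lemma 3.3(a).

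Now bisect the segment, always keeping one LOW endpoint and one HIGH endpoint. By Lemma 3.5, some run returns an ε-CE before the length falls below $\rho$. This takes $\mathrm{poly}(L,1/\varepsilon)$ runs, each of polynomial cost.

For existence, consider the weights $\mu$ of an ε-CE with $\varepsilon\le\delta$. Every debtor earns at least $\delta$, so she holds a bad and has $\mu_i\ge\delta$. By (3), $\min_k\mu_k\ge\gamma\delta$. Some agent has utility at most $-\tau$, so $\min_k\mu_k\le2/\tau$. Also $H(\mu)\le2n$, since $H(\mu)$ is the total spending. Now (2) bounds the creditors' weights from above, and (3) bounds the debtors' weights.

So the weights stay in a compact set of positive vectors. A limit point of the weights and allocations as $\varepsilon\to0$ is a CE by Lemma 2.2. □

### 3.3 One Debtor

Let agent $0$ be the only debtor. For $t>0$, let $P(t)$ be the concave program
$$\max_x\quad t\,u_0(x_0)+\sum_{i\ne0}e_i\ln u_i(x_i).$$
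Its value is finite, since we may give all bads to agent $0$ and share each good among those who like it. An allocation is optimal exactly when it is supported by the weights $\lambda_0=t$ and $\lambda_i=e_i/u_i(x_i)>0$.

We call such a pair $(\lambda,x)$ a *partial equilibrium*. In it, every creditor spends exactly her budget. By strict concavity the optimal utilities are unique, so the debtor's spending $s(t)=t\,u_0(x_0)$ is well defined. None of this depends on the instance type.

*Proof of Theorem 3.1 (one debtor).* We have $s(\delta)\ge-\delta>e_0$. All creditors have positive utility, so $u_0(x_0)\le-\tau$, and hence $s(2/\tau)\le-2<e_0$.

Let $t\in[\delta,2/\tau]$, and let $u^*$ be the optimal profile. The total spending is at most $n+t$. So (2) gives $u_i^*\ge\gamma e_i/(n+2t)$ for every creditor.

Suppose an allocation with profile $u$ is within $\xi$ of optimal. Strong concavity of the logarithm on $(0,1]$ gives
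$$\sum_{i\ne0}\frac{e_i}2(u_i-u_i^*)^2\le\xi .$$
Comparing objective values then bounds $|u_0-u_0^*|$ as well, so $\|u-u^*\|\le2^{\mathrm{poly}(L)}\sqrt\xi$. This has two consequences.

- The ellipsoid method [11] computes $s(t)$ and the weights within any error $\theta$ in time $\mathrm{poly}(L,\log(1/\theta))$, for $t$ of polynomial length.
- An optimum of $P(t')$ is within $2|t-t'|$ of optimal for $P(t)$. So $|s(t)-s(t')|\le2^{\mathrm{poly}(L)}\sqrt{|t-t'|}$ on $[\delta,2/\tau]$.

Bisection therefore finds, within the same time bound, a value $t$ with $|s(t)-e_0|\le\theta$. It also finds a vector $\tilde\lambda$ within $\theta$ of the weights $\lambda$ at $t$. Let
$$E=\{(i,j):\tilde\lambda_iu_{ij}\ge p_j(\tilde\lambda)-2\theta\}.$$
This set contains every pair with $\lambda_iu_{ij}=p_j(\lambda)$, and every pair in it satisfies that equation up to $4\theta$. So the partial equilibrium at $t$ violates $\mathcal S(E)$ by at most $4\theta$. For small enough $\theta=2^{-\mathrm{poly}(L)}$, Fact 2.3 shows that $\mathcal S(E)$ is feasible. Solving it gives an exact CE. □

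### 3.4 Handling Positive Instances

Call $\lambda>0$ *solvent* if it supports an allocation $x$ with $\lambda_iu_i(x_i)\le e_i$ for all $i$. We call $x$ a *witness*. Equilibrium weights are solvent.

**Lemma 3.6.** *If $\lambda$ and $\mu$ are solvent, then so is $\nu=\lambda\vee\mu$.*

*Proof.* Let $x$ and $y$ be witnesses for $\lambda$ and $\mu$, and let $S=\{i:\lambda_i\ge\mu_i\}$. It suffices to find an allocation supported by $\nu$ in which agents in $S$ are no better off than in $x$, and the others are no better off than in $y$. We do so item by item.

Let $j$ be a good. If $p_j(\lambda)\ge p_j(\mu)$, then all its holders in $x$ belong to $S$, and we allocate it as in $x$. Otherwise all its holders in $y$ lie outside $S$, and we allocate it as in $y$. In both cases the holders attain $p_j(\nu)$.

Let $j$ be a bad. An agent $i\in S$ who holds it in $x$ attains $p_j(\nu)$. So does an agent $k\notin S$ who holds it in $y$. These two situations cannot both occur, since they would give
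$$\lambda_iu_{ij}\ge\lambda_ku_{kj}>\mu_ku_{kj}\ge\mu_iu_{ij}\ge\lambda_iu_{ij}.$$
So the shares of such agents sum to at most $1$. Keep these shares, and give the rest to any agent who attains $p_j(\nu)$. □

**Lemma 3.7.** *In a positive instance, all solvent vectors lie below $\Lambda\mathbf 1$. If there is one, then there is a greatest one, and it is the weight vector of a CE.*

*Proof.* A solvent $\lambda$ has $H(\lambda)\le n$, so attracted agents have $\lambda_i\le n/\bar u_i$. There is at least one attracted agent, as otherwise all items would be bads. Repulsed agents are debtors and hold bads, so (3) bounds their weights.

The solvent vectors above a given one thus form a compact set. Let $\lambda^*$ maximize the coordinate sum over that set. By Lemma 3.6, it is the greatest solvent vector.

Choose a witness $x$ for $\lambda^*$ whose set $S=\{i:\lambda^*_iu_i(x_i)<e_i\}$ is maximal, and suppose $S\ne\emptyset$. No agent in $S$ attains the price of a good held outside $S$. Otherwise, moving a little of that good to her would enlarge $S$. Likewise, no agent outside $S$ attains the price of a bad held inside $S$.

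Hence, after multiplying the weights in $S$ by a factor slightly above $1$, the allocation $x$ is still supported and is still a witness. This contradicts the choice of $\lambda^*$. So $S=\emptyset$, and $x$ is a CE allocation. □

*Proof of Theorem 3.2.* In a CE, agent $i$ has utility $e_i/\lambda_i$. This increases with $\lambda_i$ for a debtor and decreases with $\lambda_i$ for a creditor. So Lemma 3.7 gives part 1. It also gives part 2, because raising budgets preserves solvency.

For part 3, use linear programming to find, for each $i$, a vector that maximizes $\lambda_i$ subject to $0\le\lambda\le\Lambda\mathbf 1$ and $H(\lambda)\le n$. Start Algorithm 1 at the coordinatewise maximum of these $n$ vectors. This starting point lies above $\mathbf 1$ and above every solvent vector. Since $H\ge0$ on $\mathbb R^N_+$, inequality (4) shows that it has $H\le n^2$. So Lemma 3.4 applies.

Every round has $\|d\|\le1/2$. Otherwise, consider the point between $\lambda$ and $\mu$ whose relative step has norm $1/2$. It is positive, so there $\Psi\ge K/8-\sqrt n/2>c\ge\Psi(\lambda)$. This contradicts the convexity of $\Psi$. Thus $\mu>0$ and $H(\mu)\ge0$, so the run never returns HIGH.

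Suppose that a CE with weights $\lambda^*$ exists. We show that $\lambda\ge\lambda^*$ implies $\mu\ge\lambda^*$. Let $\nu=\mu\wedge\lambda^*$ and $r_i=\lambda_i^*/\lambda_i$. The vector $(e_i/\lambda_i^*)_i$ is a subgradient of $H$ at $\lambda^*$. By (4) and the convexity of $\Psi$,
$$\Psi(\mu\vee\lambda^*)-\Psi(\mu)\le\Psi(\lambda^*)-\Psi(\nu)\le\sum_i(\lambda_i^*-\nu_i)\,\frac{1-r_i}{\lambda_i}\Big(\frac{e_i}{r_i}-K\Big).$$
If $\lambda_i^*>\nu_i$, then $\lambda_i^*>\mu_i\ge\lambda_i/2$, so $r_i\in[1/2,1]$. The sum is therefore nonpositive. Since the minimizer of $\Psi$ is unique, $\mu\ge\lambda^*$. Rounding up preserves this inequality.

Every debtor has $\lambda_i^*\ge|e_i|>\delta$, so the run cannot return LOW when a CE exists. If it does return LOW, we report that there is no CE. □

## 4 HARDNESS

**Theorem 4.1.** *Deciding whether a positive instance has a CE is NP-complete, even with exactly one debtor and exactly one bad.*

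Membership in NP was shown in Section 2.3. We reduce from Partition: given positive integers $a_1,\dots,a_h$, is there $\sigma\in\{\pm1\}^h$ with $\sigma\cdot a=0$? Let $\ell$ be the length of this input, and put $W=2\sum_ka_k$ and $Q=2^{h+1}$.

### 4.1 The Network

**Lemma 4.2** (after [8, 20]). *One can build in polynomial time a network with source $0$, sink $\omega$, positive integer capacities and maximum flow $Q$, with the following properties. No arc enters $0$, and every node lies on a path from $0$ to $\omega$. The minimum cost $\Gamma(F)$ of a flow of value $F$ has a constant slope $\kappa_k$ on each interval $[k,k+1]$, for $0\le k<Q$. If the Partition instance is solvable, then $\kappa_k=Wk$ for some $k$. Otherwise $\kappa_k\le Wk-1$ for all $k$.*

*Proof.* Take numbers $C_k$ with $C_k\ge\sum_{l<k}C_l$. Let $Z_0$ be one arc $(s_0,t_0)$ of capacity $1$ and cost $0$. Form $Z_k$ by adding nodes $s_k,t_k$ and four arcs of capacity $2^{k-1}$:

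- the arcs $(s_k,s_{k-1})$ and $(t_{k-1},t_k)$, of cost $-C_k/2$;
- the arcs $(s_k,t_{k-1})$ and $(s_{k-1},t_k)$, of cost $C_k/2$.

A flow of value $F$ in $Z_k$ can send $\phi$ units through $Z_{k-1}$ exactly when $0\le\phi\le\min\{F,2^k-F\}$. The new arcs then cost $-C_k\phi$ in total.

Inductively, the slopes for $Z_{k-1}$ on unit intervals are the sums $\sum_{l<k}\pm C_l$. These are at most $C_k$, so the largest $\phi$ is optimal. Each old slope $\kappa$ therefore yields the new slopes $\kappa-C_k$ and $C_k-\kappa$. So the slopes for $Z_k$ are the sums $\sum_{l\le k}\pm C_l$.

Join two copies of $Z_h$ in parallel, one with $C_k=2^{k-1}W+a_k$ and one with $C_k=2^{k-1}W-a_k$. Let $\omega$ be their common sink. Add an arc of capacity $Q$ and cost $(2^h-1)W$ from a new node $0$ to their common source.

For $0\le q<2^h$, let $\sigma$ have its plus signs at the binary ones of $q$, and put $b_q=|\sigma\cdot a|\le W/2$. In increasing order, the slopes are
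$$\kappa_{2q}=2qW-b_q,\qquad\kappa_{2q+1}=2qW+b_q .$$
So $\kappa_k-Wk$ equals $-b_q$ for $k=2q$, and is at most $-W/2\le-1$ for odd $k$. □

Define also $\kappa_Q=W(Q-1)$, so that $\kappa_Q\le WQ-1$.

### 4.2 The Market

Let $\eta>0$ be small, and put $A=\eta^{-3}$ and $B=1/(\eta W)$. We write $O^*(\eta^k)$ for a quantity of absolute value at most $\eta^k2^{\mathrm{poly}(\ell)}$, where the polynomial does not depend on $\eta$. The arguments below all hold for a sufficiently small $\eta=2^{-\mathrm{poly}(\ell)}$.

The agents are the nodes. We call nodes other than $0$ and $\omega$ *internal*. Unspecified utilities are zero.

- Each arc $\alpha=(v,w)$ is a good, worth $\mathrm{cap}(\alpha)$ to $w$ and $\mathrm{cap}(\alpha)/(1+\eta\,\mathrm{cost}(\alpha))$ to $v$.
- One further good is worth $A$ to $\omega$.
- The only bad has utility $-B$ for $0$, utility $-B(1+\eta\kappa_Q)$ for $\omega$, and utility $-A$ for internal nodes.
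- The budget of an internal node is the total capacity of its entering arcs. The budget of $\omega$ is $A$. The only debtor is $0$, with $e_0=-B+1/(2W)$.

The instance is positive: give the bad and the extra good to $\omega$, and split each arc good equally between its endpoints.

In any partial equilibrium, $\omega$ holds all of the extra good, so her utility is $A+O^*(\eta^{-1})$. Hence $\lambda_\omega=1+O^*(\eta^2)$.

**Lemma 4.3.** *Consider a partial equilibrium with $|\lambda_0-1|\le2\eta\kappa_Q$. No internal node holds the bad. Moreover, there are $F\in[0,Q]$ and a subgradient $D$ of $\Gamma$ at $F$ such that $\lambda_0=1+\eta D+O^*(\eta^2)$ and the debtor spends $F+O^*(\eta)$ on goods.*

*Proof.* Let $U$ be the total capacity. An internal node has budget at least $1$ and utility at most $2U$, so its weight is at least $1/(2U)$. Since $A/(2U)>\lambda_0B$, it does not hold the bad.

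Next we show that all weights are $1+O^*(\eta)$. Let $\chi=1+2\eta\max_\alpha|\mathrm{cost}(\alpha)|$. An arc good goes entirely to one endpoint if that endpoint's weight exceeds $\chi$ times the other's.

Suppose some weight exceeds $\chi^n\max\{\lambda_0,\lambda_\omega\}$. Then there is a nonempty set $S$ of internal nodes whose weights exceed $\chi$ times every weight outside $S$. Let $e(S)$ be its total budget, so $e(S)\le U$. The set $S$ buys every arc good with an endpoint in $S$, at a price of at least $\lambda_\omega\mathrm{cap}(\alpha)$. Some arc leaves $S$, so $S$ spends at least $\lambda_\omega(e(S)+1)>e(S)$, a contradiction.

Suppose instead that some weight is below $\chi^{-n}\min\{\lambda_0,\lambda_\omega\}$. Symmetrically, some nonempty set $S$ of internal nodes buys only arc goods with both endpoints in $S$, at prices of at most $\lambda_\omega\mathrm{cap}(\alpha)$. Some arc enters $S$, so $S$ spends at most $\lambda_\omega(e(S)-1)<e(S)$, again a contradiction.

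Thus the good $\alpha$ has price $\mathrm{cap}(\alpha)+O^*(\eta)$, and the numbers $y_v=(\lambda_v/\lambda_\omega-1)/\eta$ are $O^*(1)$. For $\alpha=(v,w)$, put $g_\alpha=\mathrm{cap}(\alpha)\,x_{v\alpha}$. The budget equations of the internal nodes say that $g$ conserves flow up to $O^*(\eta)$. Since $\lambda$ supports $x$, the following hold up to $O^*(\eta)$:
$$g_\alpha>0\ \Rightarrow\ y_v-y_w\ge\mathrm{cost}(\alpha),\qquad g_\alpha<\mathrm{cap}(\alpha)\ \Rightarrow\ y_v-y_w\le\mathrm{cost}(\alpha). \tag{7}$$

Fix the arcs that $g$ leaves empty and the arcs that it saturates. Together with the capacity constraints, conservation, and the inequalities that (7) imposes for this $g$, this gives a linear system of length $\mathrm{poly}(\ell)$. Its coefficients do not involve $\eta$. By Fact 2.3, it has an exact solution $(g',y')$ within $O^*(\eta)$ of $(g,y)$.

Let $F$ be the value of $g'$, and let $D=y'_0-y'_\omega$. The pair $(g',y')$ satisfies (7) exactly. So every flow of value $F''$ costs at least $D(F''-F)$ more than $g'$. Hence $g'$ is optimal and $D$ is a subgradient of $\Gamma$ at $F$. The two estimates follow from the definitions of $y_0$ and $g$. □

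*Proof of Theorem 4.1.* In the setting of Lemma 4.3, the debtor's net earnings are at most
$$B\lambda_0-F+O^*(\eta)=B+\frac{D-WF}{W}+O^*(\eta), \tag{8}$$
with equality if she holds the whole bad.

Suppose that the Partition instance is unsolvable and that a CE exists. A CE is a partial equilibrium. The debtor holds some of the bad, so $\lambda_0\le\lambda_\omega(1+\eta\kappa_Q)$. Also $B\lambda_0\ge|e_0|$, so $\lambda_0\ge1-\eta/2$. Thus Lemma 4.3 applies.

If $F<Q$, then $D\le\kappa_{\lfloor F\rfloor}$. If $F=Q$, then $D\le\kappa_Q+O^*(\eta)$ by the upper bound on $\lambda_0$. In both cases $D-WF\le-1+O^*(\eta)$. By (8), the debtor earns at most $B-1/W+O^*(\eta)<|e_0|$, a contradiction.

Suppose that the Partition instance is solvable, and let $k<Q$ have $\kappa_k=Wk$. Take the partial equilibrium with $\lambda_0=1+\eta(Wk-1/4)$. Then $D=Wk-1/4+O^*(\eta)<\kappa_k$, so $F\le k$. Since $\lambda_0<\lambda_\omega(1+\eta\kappa_Q)$, the debtor holds the whole bad.

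By (8), she earns at least $B-1/(4W)+O^*(\eta)>|e_0|$. So these weights are solvent, and Lemma 3.7 gives a CE. □

## 5 DISCUSSION

With budgets of one sign, positive instances are the easy ones. With debtors present, negative instances always have an equilibrium, while in positive instances even one debtor makes existence NP-complete. Our reduction uses exponentially large numbers, which is consistent with the approximation algorithm of Theorem 3.2.

Our approximation error is additive in the largest budget magnitude. It gives a relative error for every agent in polynomial time when the budget magnitudes are polynomially related, for instance when all budgets are $\pm1$. Apart from membership in NP, we have not treated null instances.

Two questions remain for negative instances. The first is whether an exact CE can be found in polynomial time for every fixed number of debtors. The second is whether the general problem lies in CLS. Our algorithm bisects between descent paths instead of following one, so it does not settle this.
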